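\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Random Pairwise Gossip on $CAT(\kappa)$ Spaces:\\ Convexity of Balls Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random pairwise midpoint gossip, two neighboring agents are drawn at each step and both move to the midpoint of their values. Bellachehab and Jakubowicz proved that in a complete $CAT(\kappa)$ space the agents converge to a consensus, almost surely and exponentially fast. The initial state is arbitrary when $\kappa=0$, and has diameter less than $\pi/(2\sqrt\kappa)$ when $\kappa>0$. We give one short proof for both cases. Since balls are convex, the diameter of the values never increases. By the triangle inequality and an induction on the number of agents, one fixed sequence of links divides it by four. This sequence occurs at a positive rate, and the result follows. The proof needs no energy function, no median inequality and no Poincar\'e-type inequality on the graph.
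\end{abstract}

\section{Introduction}

A network solves the consensus problem when its agents, each talking only to its neighbors, come to hold a common value. For vector data, random pairwise gossip \cite{boyd} does this at exponential speed by repeated averaging along random links. Data such as rotations, covariance matrices or points of a tree call for geodesic midpoints in place of arithmetic means, and the linear analysis is then no longer available.

Bellachehab and Jakubowicz \cite{BJ} proved that midpoint gossip still converges, almost surely and exponentially fast, in every complete $CAT(0)$ space, and locally in every complete $CAT(\kappa)$ space with $\kappa>0$. They use an energy method. For $\kappa=0$, the Bruhat--Tits inequality bounds the expected decrease of a variance function in terms of a disagreement function. A Poincar\'e-type inequality then compares these two functions, and the limit is found by intersecting nested convex hulls. For $\kappa>0$ the argument is run again with a second pair of functions, built on $1-\cos(\sqrt\kappa\,d)$, and with a median inequality derived from the spherical law of cosines. We know of no other proof that covers these results in full. Matei, Somarakis and Baras \cite{MSB} study gossip by stochastic calculus in convex metric spaces, where the distance to a point is a convex function. They show that the distances between agents tend to zero, and bound the evolution of their moments on the complete graph. Grohs \cite{grohs} studies consensus in Hadamard spaces through Wolfowitz's theorem. The results of \cite{tron} and the recent linear rate of \cite{NU} allow positive curvature, but concern synchronous updates on Riemannian manifolds.

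The convexity of small balls is used in \cite{BJ} to show that the algorithm is well defined and to identify the limit, and its authors suggest that convexity matters more broadly. We show that this one fact is all the geometry that is needed. Suppose that the values have diameter at most $D$, and that all agents but one have been gathered into a cluster of diameter $D/4$. Let the last agent talk once to the cluster. Both participants land within $D/2$ of the cluster, so the diameter is now at most $3D/4$. Thus a way of gathering $n-1$ agents yields, by repetition, a way of gathering $n$ agents. This observation replaces the whole energy analysis, in both curvature regimes at once.

Two ingredients are borrowed. Tracking the diameter or the convex hull of the values is classical in consensus theory; see, e.g., \cite{moreau}. Exhibiting a favorable finite sequence of links and waiting for it to occur is the strategy used for gossip on the circle by Sarlette, Tuna, Blondel and Sepulchre \cite{STBS} (see also \cite{SS}). That work is the closest in method to ours; as we recall it, the sequence is built there too by adding one agent at a time along a spanning tree. On the circle, however, agents within a half circle behave like points on a line, so that linear theory supplies the contraction. A $CAT(\kappa)$ space offers no such reduction. Our point is that the induction supplies the contraction by itself.

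Sections~\ref{sec:framework} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:main} proves Theorems 1--4 of \cite{BJ}. Section~\ref{sec:compl} adds two complements that this proof does not use, and Section~\ref{sec:conclu} concludes. The Appendix derives the convexity of balls from the definition of a $CAT(\kappa)$ space.

\section{Framework}\label{sec:framework}

\subsection{Network}

The agents are the $N\geq2$ vertices of an undirected graph $G=(V,E)$. A \emph{link} is a pair $\{v,w\}\in E$. A nonempty set $S\subseteq V$ is \emph{connected} if the subgraph it induces is connected. A \emph{link of $S$} is a link with both ends in $S$.

\subsection{Time and Communication}

At each time $k=1,2,\dots$ a uniformly chosen agent $V_k$ contacts a uniformly chosen neighbor $W_k$, independently of the past. A link $\{v,w\}$ is therefore selected with probability
\begin{equation}\label{eq:law}
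\frac1N\left(\frac1{\deg(v)}+\frac1{\deg(w)}\right)>0 .
\end{equation}

\subsection{Data}

The values lie in a $CAT(\kappa)$ space $(\mathcal M,d)$ with $\kappa\geq0$. We put $r_\kappa=\pi/(2\sqrt\kappa)$ for $\kappa>0$, and $r_0=+\infty$. The midpoint $m=\langle\frac{p+q}2\rangle$ of $p$ and $q$ is at distance $d(p,q)/2$ from each of them. Balls of radius less than $r_\kappa$ are convex (Lemma~\ref{lem:ball} in the Appendix): if $d(p,z)<r_\kappa$ and $d(q,z)<r_\kappa$, then $m$ is well defined and
\begin{equation}\label{eq:ball}
d(m,z)\leq\max\{d(p,z),\,d(q,z)\}.
\end{equation}

A \emph{state} is a tuple $x=(x_v)_{v\in V}\in\mathcal M^N$. The state at time $k$ is $X_k=(X_v(k))_{v\in V}$. The initial state $X_0$ is fixed; Remark~\ref{rem:random} covers random initial states.

\section{Algorithm}\label{sec:algo}

To \emph{activate} the link $\{v,w\}$ in a state $x$ is to replace both $x_v$ and $x_w$ by $\langle\frac{x_v+x_w}2\rangle$, leaving the other values unchanged. To \emph{run} a finite sequence of links is to activate them in order. The Random Pairwise Midpoint algorithm of \cite{BJ} obtains $X_k$ from $X_{k-1}$ by activating $\{V_k,W_k\}$.

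\section{Convergence results}\label{sec:conv}

The hypotheses are those of \cite{BJ}, with the cases $\kappa=0$ and $\kappa>0$ written together.

\begin{assum}\label{assum:net}
$G$ is connected, and the links $\{V_k,W_k\}$, $k\geq1$, are i.i.d.\ with law \eqref{eq:law}.
\end{assum}

\begin{assum}\label{assum:space}
$(\mathcal M,d)$ is a complete $CAT(\kappa)$ space with $\kappa\geq0$, and the set $\{X_v(0):v\in V\}$ has diameter less than $r_\kappa$.
\end{assum}

For $\kappa=0$ this places no restriction on $X_0$.

\subsection{$CAT(\kappa)$ spaces with $\kappa\geq0$}\label{sec:main}

\begin{defn}
For a state $x$ and a nonempty set $S\subseteq V$, let
\[
\diam_S(x)=\max_{v,w\in S}d(x_v,x_w),\qquad \diam(x)=\diam_V(x).
\]
The state $x$ is \emph{admissible} if $\diam(x)<r_\kappa$.
\end{defn}

\begin{prop}\label{prop:mono}
In an admissible state, activating a link of $S$ does not increase $\diam_S$.
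\end{prop}

\begin{proof}
Let $\{v,w\}$ be the link and $m$ the midpoint of $x_v$ and $x_w$. The only new nonzero distances within $S$ have the form $d(m,x_u)$ with $u\in S$. By \eqref{eq:ball}, they are at most $\diam_S(x)$.
\end{proof}

Taking $S=V$ shows that admissible states remain admissible, so the algorithm is well defined. The next proposition is the heart of the proof.

\begin{prop}\label{prop:word}
For every connected set $S\subseteq V$ there is a finite sequence $s_S$ of links of $S$, depending only on $G$ and $S$, such that running $s_S$ from any admissible state $x$ leads to a state $x'$ with $\diam_S(x')\leq\frac14\diam_S(x)$.
\end{prop}

\begin{proof}
We use induction on $|S|$. For $|S|=1$, take the empty sequence. Otherwise, let $v$ be a leaf of a spanning tree of $S$ and $u$ its neighbor in that tree. The set $T=S\setminus\{v\}$ is connected.

Put $D=\diam_S(x)$, run $s_T$ from $x$, and call the result $y$. Then $\diam_T(y)\leq D/4$ by induction, and $d(y_u,y_v)\leq D$ by Proposition~\ref{prop:mono}. Now activate $\{u,v\}$. Every agent of $S$ then holds either $m=\langle\frac{y_u+y_v}2\rangle$ or a value $y_t$ with $t\in T$, and
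\begin{equation}\label{eq:key}
d(m,y_t)\leq d(m,y_u)+d(y_u,y_t)\leq\frac D2+\frac D4 .
\end{equation}
Hence $s_T$ followed by $\{u,v\}$ multiplies $\diam_S$ by at most $3/4$, from any admissible state. Since $(3/4)^5<1/4$, we may take for $s_S$ five repetitions of this sequence.
\end{proof}

\begin{prop}\label{prop:decay}
Under Assumptions~\ref{assum:net} and~\ref{assum:space}, there are an integer $\ell\geq1$ and a number $\rho\in(0,1)$, depending only on $G$, such that for all $k\geq0$,
\[
\mathbb E\diam(X_k)\leq\rho^{\lfloor k/\ell\rfloor}\diam(X_0).
\]
\end{prop}

\begin{proof}
Let $\ell$ be the length of $s_V$, and cut time into consecutive blocks of $\ell$ steps. Set $\xi_j=1/4$ if the links selected in block $j$ form the sequence $s_V$, and $\xi_j=1$ otherwise. By Propositions~\ref{prop:mono} and~\ref{prop:word},
\[
\diam(X_k)\leq\xi_1\cdots\xi_{\lfloor k/\ell\rfloor}\diam(X_0).
\]
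The $\xi_j$ are i.i.d., and their mean $\rho$ is less than $1$ because every link has positive probability. Take expectations.
\end{proof}

Both convergence results follow at once. The first comprises Theorems 1 and 3 of \cite{BJ}.

\begin{thm}[Almost-sure convergence to consensus]\label{thm:as}
Under Assumptions~\ref{assum:net} and~\ref{assum:space}, there is a random point $Z\in\mathcal M$ such that $X_k\to(Z,\dots,Z)$ almost surely.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:decay}, $\sum_k\diam(X_k)$ has finite expectation, so it is almost surely finite. On that event each sequence $(X_v(k))_k$ is Cauchy, because $d(X_v(k),X_v(k+1))\leq\diam(X_k)$. These $N$ sequences converge by completeness, and their limits coincide because $\diam(X_k)\to0$.
\end{proof}

The speed of convergence is expressed in \cite{BJ} through the functions below, which we need only in order to state the result. With $c_{vw}=\deg(v)^{-1}+\deg(w)^{-1}$ and $\chi_\kappa(t)=1-\cos(\sqrt\kappa\,t)$, they are
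\begin{align*}
\sigma^2(x)&=\frac1N\sum_{\{v,w\}\subseteq V}d^2(x_v,x_w), &
\Delta(x)&=\sum_{\{v,w\}\in E}c_{vw}\,d^2(x_v,x_w),\\
\sigma_\kappa^2(x)&=\frac2N\sum_{\{v,w\}\subseteq V}\chi_\kappa(d(x_v,x_w)), &
\Delta_\kappa(x)&=\frac12\sum_{\{v,w\}\in E}c_{vw}\,\chi_\kappa(d(x_v,x_w)).
\end{align*}
The next statement, in which $\log0=-\infty$, contains Theorems 2 and 4 of \cite{BJ}.

\begin{thm}[Convergence speed]\label{thm:speed}
Under Assumptions~\ref{assum:net} and~\ref{assum:space}, there is a constant $L<0$, depending only on $G$, such that for each $F\in\{\sigma^2,\Delta,\sigma_\kappa^2,\Delta_\kappa\}$,
\[
\limsup_{k\to\infty}\frac{\log\mathbb E F(X_k)}k\leq L .
\]
\end{thm}

\begin{proof}
Since $0\leq\chi_\kappa(t)\leq\kappa t^2/2$, there is a constant $C=C(N,\kappa)$ such that
\[
0\leq F(X_k)\leq C\diam(X_k)^2\leq C\diam(X_0)\diam(X_k).
\]
Proposition~\ref{prop:decay} gives the claim with $L=(\log\rho)/\ell$.
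\end{proof}

This completes the proof of the four theorems of \cite{BJ}.

\begin{rem}\label{rem:random}
If $X_0$ is random and independent of the links, condition on it. Theorem~\ref{thm:as} is unchanged. So is Theorem~\ref{thm:speed}, provided that $\mathbb E\sigma^2(X_0)<\infty$. This condition is automatic for $\kappa>0$ and implicit in \cite{BJ} for $\kappa=0$.
\end{rem}

\begin{rem}
The curvature bound entered only through \eqref{eq:ball}. The proof therefore applies to any complete metric space equipped with a choice of midpoints that satisfies \eqref{eq:ball}.
\end{rem}

\subsection{Two complements}\label{sec:compl}

The same induction reaches beyond Assumption~\ref{assum:space}: the bound on the initial diameter can be relaxed to the same bound on the radius. On a sphere, this allows any initial state in an open hemisphere.

\begin{prop}\label{prop:radius}
Let $\kappa>0$. Theorems~\ref{thm:as} and~\ref{thm:speed} remain true if the initial values are only assumed to lie in a closed ball $B$ of radius $r<r_\kappa$. The constant $L$ may then also depend on $r/r_\kappa$.
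\end{prop}

\begin{proof}
By \eqref{eq:ball}, all updates are defined and the values stay in $B$, so their distances are at most $2r$. We claim that every connected set $S$ has a sequence $s'_S$ of links of $S$ that achieves $\diam_S<r_\kappa$ from every state in $B^N$. For $|S|=1$ it is empty. Otherwise take $T,u,v$ as in Proposition~\ref{prop:word}, and fix $j$ with $4^{-j}r_\kappa<r_\kappa-r$. Run $s'_T$, and then run $s_T$ $j$ times. By Proposition~\ref{prop:word}, applied to the network induced on $T$, this achieves $\diam_T<r_\kappa-r$. Finally activate $\{u,v\}$. The first inequality in \eqref{eq:key} gives $\diam_S<r+(r_\kappa-r)$, which proves the claim.

Let $\ell'$ be the length of $s'_V$, and $\alpha>0$ the probability that $\ell'$ consecutive links form this sequence. Put $n=\lfloor k/2\rfloor$. The state $X_n$ fails to be admissible with probability at most $(1-\alpha)^{\lfloor n/\ell'\rfloor}$. When it is admissible, Proposition~\ref{prop:decay} applies from time $n$, conditionally on $X_n$. Hence
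\[
\mathbb E\diam(X_k)\leq2r\left((1-\alpha)^{\lfloor n/\ell'\rfloor}+\rho^{\lfloor n/\ell\rfloor}\right).
\]
This decays exponentially in $k$. Both theorems follow as before, using $\diam(X_k)^2\leq2r\diam(X_k)$.
\end{proof}

The theorems of \cite{BJ} assert only that some $L<0$ exists. Their proofs, however, yield a value with $1/|L|$ polynomial in $N$, whereas the value found above is extremely close to $0$, since $\ell=(5^N-5)/4$. A polynomial value can be recovered in a few lines. The argument is the energy method of \cite{BJ} applied to unsquared distances, as in \cite{MSB}.

\begin{prop}\label{prop:poly}
In Theorem~\ref{thm:speed} one can take $L=-4/N^4$.
\end{prop}

\begin{proof}
Inequality \eqref{eq:ball} can be sharpened to $2d(m,z)\leq d(p,z)+d(q,z)$. As in Lemma~\ref{lem:ball}, it is enough to check this in the Euclidean plane, where it is the triangle inequality, and on the unit sphere. There, with $a=d(p,z)$, $b=d(q,z)$ and $c=d(p,q)$, we have $m=(p+q)/(2\cos\frac c2)$, so
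\[
\cos d(m,z)=\frac{\cos a+\cos b}{2\cos\frac c2}
=\cos\frac{a+b}2\cdot\frac{\cos\frac{a-b}2}{\cos\frac c2}\geq\cos\frac{a+b}2 ,
\]
because $|a-b|\leq c\leq a+b<\pi$.

It follows that activating $\{v,w\}$ in an admissible state $x$ lowers $\Phi(x)=\sum_{\{t,u\}\subseteq V}d(x_t,x_u)$ by at least $d(x_v,x_w)$. Put $P=N(N-1)/2$. By \eqref{eq:law}, each link has probability at least $1/P$. By connectedness, $\sum_{\{v,w\}\in E}d(x_v,x_w)\geq\diam(x)\geq\Phi(x)/P$. Therefore
\[
\mathbb E\diam(X_k)\leq\mathbb E\Phi(X_k)\leq(1-P^{-2})^k\,\Phi(X_0)\leq e^{-4k/N^4}\Phi(X_0).
\]
Use this bound in place of Proposition~\ref{prop:decay}.
\end{proof}

\section{Conclusion}\label{sec:conclu}

Random pairwise midpoint gossip converges because no link increases the diameter, while one fixed sequence of links contracts it. The first fact comes from the convexity of balls, and the second follows from the first by the triangle inequality. Together they give the global $CAT(0)$ results and the local $CAT(\kappa)$ results of \cite{BJ} in a single argument. The only role of the curvature bound is to determine which balls are convex.

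\appendix[$CAT(\kappa)$ metric spaces]

We follow \cite[Chap.~II.1]{BH}. The model plane $(\mathcal M_\kappa^2,\bar d)$ is the Euclidean plane if $\kappa=0$. If $\kappa>0$, it is the unit sphere of $\mathbb R^3$ with the angular distance divided by $\sqrt\kappa$. A \emph{geodesic segment} is an isometric image of a compact interval. A geodesic triangle of perimeter less than $4r_\kappa$ has a \emph{comparison triangle} in $\mathcal M_\kappa^2$, that is, a triangle with the same side lengths. Points on corresponding sides are matched by arc length.

\begin{defn}
A metric space is $CAT(\kappa)$ if any two points at distance less than $2r_\kappa$ are joined by a geodesic segment, and if any two points $y,z$ of a geodesic triangle of perimeter less than $4r_\kappa$ satisfy $d(y,z)\leq\bar d(\bar y,\bar z)$, where $\bar y,\bar z$ are the matching points of the comparison triangle.
\end{defn}

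Applied to a triangle with one side of length zero, the definition shows that the segment joining two points $p,q$ at distance less than $2r_\kappa$ is unique. Its middle point is $\langle\frac{p+q}2\rangle$. The following fact is standard \cite[Prop.~II.1.4]{BH}; we include the proof.

\begin{lem}[Convexity of balls]\label{lem:ball}
In a $CAT(\kappa)$ space, suppose that $d(p,z)\leq r$ and $d(q,z)\leq r$, where $r<r_\kappa$. Then $m=\langle\frac{p+q}2\rangle$ is well defined and $d(m,z)\leq r$.
\end{lem}

\begin{proof}
We have $d(p,q)\leq2r<2r_\kappa$, and the triangle $pqz$ has perimeter at most $4r<4r_\kappa$. So $m$ is well defined and $d(m,z)\leq\bar d(\bar m,\bar z)$. The closed ball of radius $r$ about $\bar z$ is a Euclidean disc or a spherical cap smaller than a hemisphere, and hence is convex. It contains $\bar p$ and $\bar q$, so it contains $\bar m$.
\end{proof}

\end{document}
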